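# Negative weights and minimal aliasing for random fields over high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to control the aliasing of the harmonic coefficients of a random field on $\mathbb S^d$, and how the answer depends on the signs of the quadrature weights. First, we construct an explicit scheme with real weights which is alias-free up to bandwidth $L$. Its size is at most $2(1+L/(d+1))^2$ times the number of coefficients, and it is asymptotically minimal when $L^2/d\to0$. A variant shows that Möller's lower bound for cubature of degree $2L+1$ is asymptotically sharp when $L/d\to0$. For large $d$ and $d\le L\le e^{o(d)}$, positive weights require at least $1.22^d$ times as many nodes. Then we consider isotropic fields with power spectrum $C_\ell\sim\gamma\ell^{-\alpha}$, observed without noise. On $\mathbb S^8$ and $\mathbb S^{24}$ we find the exact asymptotics of the least aliasing error under positive weights. Finally, for large $\alpha$, we show that clustered nodes with weights of both signs asymptotically outperform every positive scheme, in these two dimensions and in all sufficiently large ones.

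## 1. Introduction

### 1.1. Overview

Let $T=\sum_{\ell,\mathbf m}a_{\ell,\mathbf m}Y_{\ell,\mathbf m}$ be a random field on $\mathbb S^d$, $d\ge2$, observed at $x_1,\dots,x_N$. Its harmonic coefficients are approximated by

$$
\tilde a_{\ell,\mathbf m}=\sum_{i=1}^N w_iT(x_i)\overline{Y}_{\ell,\mathbf m}(x_i)=\sum_{\ell',\mathbf m'}\tau(\ell,\mathbf m;\ell',\mathbf m')\,a_{\ell',\mathbf m'},
$$

where $\tau$ is the aliasing function. Li and North [LN] studied $\tau$ on $\mathbb S^2$. Durastanti and Patschkowski [DP] located the aliases produced by Gauss–Gegenbauer product sampling on $\mathbb S^d$, and proved that $2(L+1)^d$ nodes remove them for fields of bandwidth $L$. They also drew attention to the problem of minimizing the aliasing error among statistically efficient designs. For power-law spectra, the order of the needlet aliasing bias on the product grid of $\mathbb S^2$ has since been found in [DM].

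Two questions arise. What is the smallest alias-free scheme for a band-limited field? And if the field is not band-limited, how small can the aliasing error be? The weights in [DP] are positive, as they are throughout the theory of approximate designs [DKSG], but the definition of $\tilde a_{\ell,\mathbf m}$ does not require this. We show that in high dimension the answers to both questions depend exponentially on this restriction.

An alias-free scheme for bandwidth $L$ is a cubature formula of degree $2L$. It needs at least as many nodes as there are coefficients, a number we denote by $M_d(L)$. Tchakaloff's theorem gives a positive formula with at most $M_d(2L)$ nodes.

With real weights, fixed $L$ and $d\to\infty$, the optimal order is known to be $d^L$ (see [NR, HN, Di, Fl]). For degree $2L+1$, sparse grids use about $2^Ld^L/L!$ nodes, whereas Möller's lower bound [Mö] is about $2d^L/L!$. This gap was closed in degrees $5$ and $7$ (see [My, HN]). To our knowledge it has remained open for general degree.

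Our results are as follows.

- **Band-limited fields.** For all $d$ and $L$ we give an explicit alias-free scheme with real weights and at most $2(1+L/(d+1))^2M_d(L)$ nodes. The construction closes the gap above in every degree, and determines the minimal size up to a constant factor when $L=O(d)$ (Theorem 1). Together with Yudin's bound [Yu], it shows that positive weights cost exponentially many more nodes when $d\le L\le e^{o(d)}$ (Theorem 2).

- **Power-law spectra, positive weights.** On $\mathbb S^8$ and $\mathbb S^{24}$, the least mean square aliasing error at a fixed frequency is asymptotically given by the Epstein zeta functions of the $E_8$ and Leech lattices. It is attained asymptotically by designs that are also $\Phi_p$-optimal for regression of any fixed degree (Theorem 3). The lower bound rests on [CKMRV].

- **Power-law spectra, real weights.** For sufficiently smooth fields, these designs are beaten by replacing each lattice node with a small cluster carrying weights of both signs. In large dimension, clustering saves a factor $1.17^d$ in sample size over every positive scheme (Theorem 4).

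Both constructions with real weights come from one observation. The Laplacian of $\mathbb R^n$ can be discretized on the vertices and the centre of a regular simplex. The $s$-th power of this difference operator has order $2s$, yet it involves at most $\binom{n+s+1}{s}$ points. This is close to the number of monomials of degree at most $s$.

### 1.2. Some applications and further research

Estimating $a_{\ell,\mathbf m}$ is a case of predicting a weighted integral of a random field. For lattice designs, the error constant is an Epstein zeta function, as is known from Sobolev's theory of cubature [SV]. Stein [St] introduced locally lattice designs for isotropic planar fields, and conjectured that the best of them are asymptotically optimal among all cubature rules. Theorem 4 shows that the analogous statement fails for smooth fields on $\mathbb S^8$, $\mathbb S^{24}$ and all spheres of large dimension (see Remark 3). It does not decide the planar conjecture.

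Theorems 1 and 2 also apply to decompositions of $(z_1^2+\dots+z_n^2)^L$ into powers of linear forms [Re, Fl] (see Remark 2).

The simplex construction has several relatives. In degree $5$ its nodes are those of Mysovskikh's formula [My]. Grundmann and Möller [GM] obtained formulas with negative weights and a similar node count for integration over a simplex. Symmetric powers of finite schemes are used in [FJM] to bound border ranks.

Our lower bounds for positive weights use the linear programming method of [Yu, CE, CK]; see [Hu, Sa] for recent work on its application to spherical designs.

Some questions remain open. We do not know the smallest dimension in which negative weights help. Theorem 1 does not have the optimal order when $d$ is fixed and $L\to\infty$. Finally, tight clusters amplify measurement noise, which we do not consider here.

### 1.3. Organization of the paper

Section 2 fixes the notation. Section 3 introduces the sampling schemes and the auxiliary results. Section 4 treats band-limited fields, and Section 5 treats power-law spectra. Section 6 contains an example, and the proofs are in Section 7.

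## 2. Preliminaries

### 2.1. Harmonic analysis on the sphere

Let $\mathrm dx$ be the surface measure on $\mathbb S^d\subset\mathbb R^{d+1}$, with total mass $\omega_d$. The spherical harmonics of degree $\ell$ form a space $\mathcal H_\ell$ of dimension $\Xi_d(\ell)$, with orthonormal basis $\{Y_{\ell,\mathbf m}\}$. On it, $-\Delta_{\mathbb S^d}$ acts as multiplication by $\lambda_\ell=\ell(\ell+d-1)$.

The space $\Pi_L=\bigoplus_{\ell\le L}\mathcal H_\ell$ is spanned by the restrictions of the homogeneous polynomials of degrees $L$ and $L-1$. Its dimension is

$$
M_d(L)=\binom{d+L}{L}+\binom{d+L-1}{L-1}.
$$

Let $G_\ell$ be the Gegenbauer polynomial of parameter $(d-1)/2$, normalized by $G_\ell(1)=1$. The addition formula reads

$$
\sum_{\mathbf m}Y_{\ell,\mathbf m}(x)\overline Y_{\ell,\mathbf m}(y)=\frac{\Xi_d(\ell)}{\omega_d}G_\ell(\langle x,y\rangle).
$$

This is the kernel of the projector $\mathcal P_\ell$ onto $\mathcal H_\ell$, which we also apply to measures. The norm of $L^2(\mathbb S^d)$ is denoted by $\|\cdot\|$.

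For a bounded function $K$ on $[-1,1]$ and any $e\in\mathbb S^d$, put $K[k]=\int K(\langle x,e\rangle)G_k(\langle x,e\rangle)\,\mathrm dx$. If $K$ is continuous and $\sum_k|K[k]|\,\Xi_d(k)<\infty$, then every finite real measure $\nu$ satisfies

$$
\iint K(\langle x,y\rangle)\,\mathrm d\nu(x)\,\mathrm d\nu(y)=\sum_{k\ge0}K[k]\,\|\mathcal P_k\nu\|^2. \tag{1}
$$

On $\mathbb R^d$ we write $\hat g(y)=\int g(\xi)e^{-2\pi i\langle y,\xi\rangle}\,\mathrm d\xi$, and we identify a radial function with its profile.

### 2.2. Spherical random fields and their sampling

A *scheme* is a measure $\mu=\sum_{i=1}^Nw_i\delta_{x_i}$ with distinct nodes and nonzero real weights. The Jacobian factor of [DP] is included in the weights. The scheme is *positive* if all $w_i>0$. Its aliasing function is

$$
\tau(\ell,\mathbf m;\ell',\mathbf m')=\int Y_{\ell',\mathbf m'}\overline Y_{\ell,\mathbf m}\,\mathrm d\mu .
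$$

We call $\mu$ *$L$-alias-free* if this matrix is the identity for $\ell,\ell'\le L$. We say that $\mu$ has *degree* $t$ if $\int f\,\mathrm d\mu=\int f\,\mathrm dx$ for all $f\in\Pi_t$. Products of two elements of $\Pi_L$ span $\Pi_{2L}$, so being $L$-alias-free is equivalent to having degree $2L$.

After normalization, a positive $L$-alias-free scheme has the same information matrix for regression on $\Pi_L$ as the uniform distribution. It is therefore $\Phi_p$-optimal [DKSG].

For fields that are not band-limited we assume the following.

**Condition 1 (Power-law spectrum).** The field $T$ is centered and isotropic, with continuous covariance $\Upsilon(\langle x,y\rangle)$. Its angular power spectrum $C_k=\Upsilon[k]$ is strictly positive, and $k^\alpha C_k\to\gamma$ for some $\alpha>d$ and $\gamma>0$.

Fix a frequency $\ell\ge0$. The *aliasing error* of $\mu$ is

$$
\mathcal E(\mu)=\frac1{\Xi_d(\ell)}\sum_{\mathbf m}\mathbb E\,|\tilde a_{\ell,\mathbf m}-a_{\ell,\mathbf m}|^2 .
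$$

For schemes with at most $N$ nodes we normalize it by

$$
\mathcal R_N(\mu)=\frac1\gamma\Big(\frac{2\pi}{h}\Big)^{\alpha}\mathcal E(\mu),\qquad h=h_N=\Big(\frac{\omega_d}{N}\Big)^{1/d}.
$$

Let $\mathcal R_N^{\pm}$ be the infimum of $\mathcal R_N(\mu)$ over all schemes with at most $N$ nodes, and let $\mathcal R_N^{+}$ be the infimum over the positive ones.

**Lemma 1.** *Under Condition 1 there are numbers $B_k>0$, with $k^\alpha B_k\to\gamma$, such that every scheme satisfies*

$$
\mathcal E(\mu)=\frac1{\omega_d}\sum_{k\ge0}B_k\|\mathcal P_k\nu\|^2,\qquad \nu=\mu-\mathrm dx .
$$

## 3. The simplex stencil and the sampling schemes

### 3.1. The simplex stencil

Project the standard basis of $\mathbb R^{n+1}$ onto the hyperplane orthogonal to $(1,\dots,1)$, and identify that hyperplane with $\mathbb R^n$. The resulting vectors $v_0,\dots,v_n$ satisfy

$$
\sum_iv_i=0,\qquad \sum_i\langle v_i,\xi\rangle^2=|\xi|^2,\qquad \langle v_i,v_j\rangle=\delta_{ij}-\frac1{n+1}. \tag{2}
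$$

For $\beta\in\mathbb N_0^{n+1}$ write $|\beta|=\sum\beta_i$, $\beta!=\prod\beta_i!$ and $y_\beta=\sum\beta_iv_i$. There are $\binom{n+s+1}{s}$ indices with $|\beta|\le s$. Define

$$
\mathcal Df(x)=\sum_{i=0}^n\big(f(x+v_i)-f(x)\big).
$$

By the multinomial theorem,

$$
\mathcal D^sf(0)=\sum_{|\beta|\le s}\frac{s!\,(-(n+1))^{s-|\beta|}}{(s-|\beta|)!\,\beta!}\,f(y_\beta). \tag{3}
$$

### 3.2. The simplex sampling

We first use the stencil in the ambient space, with $n=d+1$.

**Condition 2 (Simplex sampling).** Fix $L\ge1$ and $r\ge0$. For each $\beta\in\mathbb N_0^{d+2}$ with $|\beta|\le L$ and $y_\beta\ne0$, let

$$
x_\beta=\frac{y_\beta}{|y_\beta|},\qquad
w_\beta=\frac{\omega_d\,(-(d+2))^{L-|\beta|}\,|y_\beta|^{2L}}{(L-|\beta|)!\;\beta!\;\prod_{j=0}^{L-1}(d+1+2j)} .
$$

The scheme is

$$
\mu_{L,r}=\sum_\beta\frac{w_\beta}{2}\left[\Big(1+\frac r{|y_\beta|}\Big)\delta_{x_\beta}+\Big(1-\frac r{|y_\beta|}\Big)\delta_{-x_\beta}\right].
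$$

Coinciding nodes are merged, and nodes of weight zero are discarded.

We will use two values of $r$: zero, and $r_L=\max\{L-L^2/(d+2),\,0\}^{1/2}$.

### 3.3. From Euclidean space to the sphere

The next three lemmas assume Condition 1. The first is the energy bound of [CK], applied in the frequency variable.

**Lemma 2.** *Let $g$ be a real radial Schwartz function on $\mathbb R^d$ with $\hat g\ge0$ and $g(\xi)\le|\xi|^{-\alpha}$ for $\xi\neq0$. Then*

$$
\liminf_{N\to\infty}\mathcal R_N^+\ge\hat g(0)-g(0).
$$

The second carries a periodic scheme over to the sphere, in the spirit of [SV, St]. Call a number $\Theta$ *attainable* if, for every fixed $L$, there are $L$-alias-free schemes $\mu_N$ with at most $N$ nodes, defined for all large $N$, such that $\limsup_N\mathcal R_N(\mu_N)\le\Theta$. By a diagonal argument, a limit of attainable numbers is attainable. The same holds within the class of positive schemes.

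**Lemma 3.** *Let $\Gamma\subset\mathbb R^d$ be a lattice of covolume $V$. Let $F(\xi)=\sum_{p=1}^nc_pe^{-2\pi i\langle z_p,\xi\rangle}$, with $c_p\in\mathbb R$, $z_p\in\mathbb R^d$ and $F(0)=1$. Then*

$$
(nV)^{\alpha/d}\sum_{\xi\in\Gamma\setminus\{0\}}|F(\xi)|^2|\xi|^{-\alpha}
$$

*is attainable. If all $c_p>0$, it is attainable with positive schemes.*

Each nonzero $\xi\in\Gamma$ produces an alias of intensity $|F(\xi)|$. With the simplex stencil in the tangent space, a few extra nodes suppress whole shells of these aliases.

**Lemma 4.** *Let $\Gamma$ be as in Lemma 3. Let $q$ be a real polynomial of degree $s$ with $q(0)=1$, and suppose that $\alpha>d+4s$. Then*

$$
\left(V\binom{d+s+1}{s}\right)^{\alpha/d}\sum_{\xi\in\Gamma\setminus\{0\}}q(|\xi|^2)^2\,|\xi|^{-\alpha}
$$

*is attainable.*

## 4. Band-limited random fields

Let $N_d^\pm(L)$ be the least number of nodes of an $L$-alias-free scheme. Let $N_d^+(L)$ be the corresponding number for positive schemes.

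**Theorem 1.** *Let $d\ge2$ and $L\ge1$.*

*(i) The schemes of Condition 2 are $L$-alias-free. For $r\in\{0,r_L\}$, the absolute values of their weights sum to at most $\omega_d\,2^LL^{2L}/L!$.*

*(ii) It holds that*

$$
M_d(L)\le N_d^\pm(L)\le2\binom{d+L+2}{L}-\binom{d+2}{L}\le2\Big(1+\frac L{d+1}\Big)^2M_d(L).
$$

*In particular, $N_d^\pm(L)/M_d(L)\to1$ whenever $L^2/d\to0$.*

*(iii) The least number of nodes of a scheme of degree $2L+1$ lies between $2\binom{d+L}{L}$ and $2\binom{d+L+2}{L}$. The ratio of these bounds tends to $1$ whenever $L/d\to0$.*

**Remark 1.** The lower bounds in (ii) and (iii) are classical, the second being Möller's. By (i), the stability constant $\sum|w_i|/\sum w_i$ is bounded independently of $d$ for each fixed $L$.

**Theorem 2.** *Let $d\to\infty$, with $L\ge d$ and $\log L=o(d)$. Then*

$$
\frac{N_d^+(L)}{N_d^\pm(L)}\ge\left((1-o(1))\,\frac{2d+8L}{e\,(d+2L)}\right)^d .
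$$

*In particular, the ratio eventually exceeds $1.22^d$. If also $L/d\to\infty$, it is at least $(4/e-o(1))^d$.*

**Remark 2 (Powers of a quadratic form).** Apply $\mu_{L,0}$ to $x\mapsto\langle x,z\rangle^{2L}$, with $z\in\mathbb R^{d+1}$. This writes $|z|^{2L}$ as a real combination of at most $\binom{d+L+2}{L}$ powers of real linear forms, against the classical lower bound $\binom{d+L}{L}$. A representation with $m$ positive coefficients gives a positive scheme of degree $2L+1$ with at most $2m$ nodes [Re]. Hence, in the range of Theorem 2, positive coefficients require exponentially more terms than real ones.

## 5. Aliasing for power-law spectra

Let $\Lambda_8$ be the $E_8$ lattice and $\Lambda_{24}$ the Leech lattice, both of covolume one. For a lattice $\Gamma$ put $\zeta_\Gamma(\alpha)=\sum_{\xi\in\Gamma\setminus\{0\}}|\xi|^{-\alpha}$.

**Theorem 3.** *Let $d\in\{8,24\}$ and assume Condition 1. Then*

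$$
\lim_{N\to\infty}\mathcal R_N^+=\zeta_{\Lambda_d}(\alpha).
$$

*The limit is unchanged if the schemes are also required to be $L$-alias-free for a fixed $L$.*

Thus, in these dimensions, $\Phi_p$-optimality costs nothing to leading order. The next theorem shows that positivity does have a cost.

**Theorem 4.** *There are absolute constants $d_0$ and $A$ with the following property. Assume Condition 1 and one of the three cases*

$$
\rho=\begin{cases}
9.1\,(5/8)^{\alpha/8}, & d=8,\ \alpha\ge40,\\[2pt]
22\,(0.201)^{\alpha/24}, & d=24,\ \alpha\ge60,\\[2pt]
1.17^{-\alpha}, & d\ge d_0,\ \alpha\ge Ad.
\end{cases}
$$

*Then $\rho<1$ and*

$$
\limsup_{N\to\infty}\mathcal R_N^\pm\le\rho\,\liminf_{N\to\infty}\mathcal R_N^+,
$$

*where the right-hand side is positive and finite. The inequality remains true if the schemes on the left are required to be $L$-alias-free for a fixed $L$.*

**Remark 3.** The errors decay like $N^{-\alpha/d}$. To reach the same small error, positive schemes therefore need asymptotically at least $\rho^{-d/\alpha}$ times as many nodes. This factor equals $1.17^d$ in the third case. As $\alpha\to\infty$, it tends to $1.6$ in the first case and to more than $4.9$ in the second.

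Moreover, Lemma 3 with $F=1$ gives $\limsup\mathcal R_N^+\le\zeta_\Gamma(\alpha)$ for every lattice of covolume one. Under the assumptions of Theorem 4, the optimal error constant is therefore strictly smaller than the constant of every lattice.

## 6. An example

Take $d=2$, $L=2$ and $r=0$, so that the $v_i$ form a tetrahedron. Let $e_i$ denote the unit multi-indices. The indices $\beta=e_i$ and $\beta=2e_i$ give the same node, with $w_\beta/\omega_2=-3/20$ and $3/10$ respectively. The six indices $e_i+e_j$, $i<j$, give the vertices of an octahedron, with $w_\beta/\omega_2=1/15$.

After symmetrization we recover the classical 14-point formula of degree $5$. Its normalized weights are $3/40$ on the cube and $1/15$ on the octahedron.

The table compares the sizes of $L$-alias-free schemes in higher dimensions.

| $d$ | $L$ | Lower bound $M_d(L)$ | Theorem 1(ii) | Tchakaloff $M_d(2L)$ | Product rule $2(L+1)^d$ |
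|---|---|---|---|---|---|
| 8 | 4 | 660 | 1 792 | 19 305 | 781 250 |
| 20 | 10 | $4.0\cdot10^7$ | $1.3\cdot10^8$ | $2.1\cdot10^{11}$ | $1.3\cdot10^{21}$ |
| 100 | 3 | 182 002 | 203 220 | $1.8\cdot10^9$ | $3.2\cdot10^{60}$ |

The mechanism of Theorem 4 is easiest to see on $\mathbb S^8$. The nearest aliases of a locally $E_8$ design come from the 240 lattice vectors of squared length $2$. Surround each node by a small regular simplex, with weights chosen to approximate $q(t)=1-t/2$. As the simplex shrinks, all 240 aliases disappear, and the nearest remaining ones have squared length $4$. This multiplies the number of nodes by $10$. Moving the aliases equally far by refining the lattice would multiply it by $(\sqrt2)^8=16$.

## 7. Proofs

### 7.1. Proofs of the main results

**Proof of Theorem 1.** Let $n=d+1$, and let $\Delta$ be the Laplacian of $\mathbb R^n$.

*(i)* On polynomials, Taylor's formula and (2) give $\mathcal D=\frac12\Delta+\mathcal D'$, where $\mathcal D'$ is a sum of constant-coefficient derivatives of order at least $3$. Hence $\mathcal D^L-2^{-L}\Delta^L$ contains only derivatives of order at least $2L+1$. Therefore

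$$
\mathcal D^LP=2^{-L}\Delta^LP\qquad\text{if }\deg P\le2L. \tag{4}
$$

If $P$ is homogeneous of degree $2L$, Pizzetti's formula gives

$$
\frac1{\omega_d}\int_{\mathbb S^d}P\,\mathrm dx=\frac{\Delta^LP}{2^LL!\prod_{j=0}^{L-1}(n+2j)}. \tag{5}
$$

Indeed, both sides are unchanged when $P$ is averaged over rotations, and they agree for $P=|x|^{2L}$.

For such $P$ we have $P(0)=0$ and $|y_\beta|^{2L}P(\pm x_\beta)=P(y_\beta)$. By (3), (4) and (5),

$$
\int P\,\mathrm d\mu_{L,r}=\frac{\omega_d\,\mathcal D^LP(0)}{L!\prod_{j}(n+2j)}=\int P\,\mathrm dx .
$$

If $P$ is homogeneous of degree $2L-1$, the same computation gives

$$
\int P\,\mathrm d\mu_{L,r}=r\,\frac{\omega_d\,\mathcal D^LP(0)}{L!\prod_{j}(n+2j)}=0=\int P\,\mathrm dx .
$$

So $\mu_{L,r}$ has degree $2L$.

For $r\in\{0,r_L\}$, both $r^2$ and $|y_\beta|^2$ are at most $L^2n/(n+1)$. The two weights attached to $\beta$ have absolute values summing to $|w_\beta|\max\{1,r/|y_\beta|\}$. Also $\prod_j(n+2j)\ge n^L$. The total is therefore at most

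$$
\frac{\omega_dL^{2L}}{(n+1)^L}\sum_{|\beta|\le L}\frac{(n+1)^{L-|\beta|}}{(L-|\beta|)!\,\beta!}=\frac{\omega_d\,2^LL^{2L}}{L!}.
$$

*(ii)* If a scheme has fewer than $M_d(L)$ nodes, some nonzero $f\in\Pi_L$ vanishes at all of them. Then $|f|^2$ is not integrated exactly. This proves the lower bound.

The scheme $\mu_{L,r}$ has at most $2\binom{d+L+2}{L}-2$ nodes, since $y_0=0$. This gives the upper bound when $L\ge d+2$. If $L<d+2$, there are $\binom{d+2}{L}$ indices $\beta\in\{0,1\}^{d+2}$ with $|\beta|=L$, and each has $|y_\beta|=r_L>0$ by (2). For $r=r_L$, each of them contributes only one node. This gives the upper bound in the remaining case.

The last inequality in (ii) follows from

$$
\binom{d+L+2}{L}\Big/\binom{d+L}{L}=\Big(1+\frac L{d+1}\Big)\Big(1+\frac L{d+2}\Big). \tag{6}
$$

If $L^2/d\to0$, each of $M_d(L)$, $\binom{d+L+2}{L}$ and $\binom{d+2}{L}$ equals $(1+o(1))d^L/L!$.

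*(iii)* The scheme $\mu_{L,0}$ is antipodally symmetric, so it has degree $2L+1$. This proves the upper bound.

For the lower bound, take a scheme of degree $2L+1$ with $N$ nodes. Let $V_j\subset\mathbb R^N$ consist of the vectors of nodal values of real homogeneous polynomials of degree $j$. As in (ii), $\dim V_L=\binom{d+L}{L}$. Multiplication by a linear form that vanishes at no node shows that $\dim V_{L+1}\ge\dim V_L$.

Odd polynomials have integral zero. Hence $V_L$ and $V_{L+1}$ are orthogonal for the nondegenerate bilinear form $\sum_iw_if_ig_i$, and $N\ge\dim V_L+\dim V_{L+1}\ge2\binom{d+L}{L}$. The final assertion follows from (6). ∎

**Proof of Theorem 2.** *Part 1.* We recall Yudin's argument [Yu], in a form that covers positive weights.

Put $t=2L$ and let $\cos\theta_0>0$ be the largest zero of $G_{t+1}'$. Then $b=-G_{t+1}(\cos\theta_0)>0$. Define

$$
\chi=\mathbf 1_{[\cos\theta_0,1]},\qquad u=(G_{t+1}+b)\chi\ge0 .
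$$

Viewed as a zonal function on the sphere, $u$ vanishes together with its gradient on the boundary of the cap. Hence $(\Delta_{\mathbb S^d}+\lambda_{t+1})u=b\lambda_{t+1}\chi$ in the sense of distributions, that is,

$$
(\lambda_{t+1}-\lambda_k)\,u[k]=b\lambda_{t+1}\,\chi[k].
$$

The kernel $K(\langle x,y\rangle)=\int u(\langle x,z\rangle)\chi(\langle z,y\rangle)\,\mathrm dz$ is continuous and nonnegative, with $K(1)=u[0]$. Its multipliers $K[k]=u[k]\chi[k]$ are nonpositive for $k>t$. Since $u$ and $\chi$ are square integrable, (1) applies.

Let $\mu$ be a positive scheme of degree $t$ with $N$ nodes. Then $\mathcal P_k\mu=0$ for $1\le k\le t$, and

$$
u[0]\frac{\omega_d^2}{N}\le K(1)\sum_iw_i^2\le\iint K\,\mathrm d\mu\,\mathrm d\mu\le u[0]\,\chi[0]\,\omega_d .
$$

Here $\chi[0]$ is the area of the cap. The substitution $\sin\theta=\sin\theta_0\sin\theta'$ in $\int_0^{\theta_0}\sin^{d-1}\theta\,\mathrm d\theta$ shows that $\chi[0]\le\omega_d\sin^d\theta_0$. Thus

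$$
N_d^+(L)\ge(\sin\theta_0)^{-d}. \tag{7}
$$

*Part 2.* The polynomial $G'_{t+1}$ is a multiple of the Gegenbauer polynomial of degree $t$ and parameter $\kappa=(d+1)/2$. Its zeros are the eigenvalues of the $t\times t$ Jacobi matrix with zero diagonal and off-diagonal entries $c_1,\dots,c_{t-1}>0$, where

$$
4c_j^2=1-\frac{\kappa(\kappa-1)}{(j+\kappa)(j+\kappa-1)}.
$$

These entries increase with $j$. Restricting to the last $p=\lceil t/\sqrt d\,\rceil$ rows and columns gives $\cos\theta_0\ge2c_{t-p+1}\cos(\pi/(p+1))$. Since $L\ge d$, it follows that

$$
\sin^2\theta_0\le\frac{\kappa^2}{(t-p+\kappa)^2}+\frac{\pi^2}{p^2}=(1+o(1))\Big(\frac d{d+4L}\Big)^2. \tag{8}
$$

On the other hand, the arithmetic–geometric mean inequality and $d!\ge(d/e)^d$ give

$$
\binom{d+L}{L}=\frac{(L+1)\cdots(L+d)}{d!}\le\Big(\frac{e(2L+d+1)}{2d}\Big)^d .
$$

By Theorem 1, (6) and $\log L=o(d)$, we obtain

$$
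N_d^\pm(L)\le\Big((1+o(1))\frac{e(d+2L)}{2d}\Big)^d .
$$

Combining this with (7) and (8) proves the main inequality. The quantity $(2d+8L)/(e(d+2L))$ increases with $L/d$, from $10/(3e)>1.226$ at $L=d$ towards $4/e$. ∎

**Proof of Theorem 3.** Lemma 3 with $\Gamma=\Lambda_d$ and $F=1$ gives the upper bound, with positive $L$-alias-free schemes.

For the lower bound we use the following result, by which universal optimality is established in [CKMRV]. For $d\in\{8,24\}$ and every $a>0$, there is a real radial Schwartz function $g_a$ on $\mathbb R^d$ such that

$$
g_a(\xi)\le e^{-a|\xi|^2},\qquad \hat g_a\ge0,\qquad \hat g_a(0)-g_a(0)=\sum_{\xi\in\Lambda_d\setminus\{0\}}e^{-a|\xi|^2}.
$$

Write $|\xi|^{-\alpha}=c_\alpha\int_0^\infty a^{\alpha/2-1}e^{-a|\xi|^2}\,\mathrm da$. Given $0=a_0<a_1<\dots<a_J$, put $m_j=c_\alpha\int_{a_{j-1}}^{a_j}a^{\alpha/2-1}\,\mathrm da$. Then $\sum_{j\ge1}m_je^{-a_j|\xi|^2}\le|\xi|^{-\alpha}$. Lemma 2, applied to $\sum_jm_jg_{a_j}$, yields

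$$
\liminf_N\mathcal R_N^+\ge\sum_{\xi\in\Lambda_d\setminus\{0\}}\sum_{j=1}^Jm_je^{-a_j|\xi|^2}.
$$

Let the mesh tend to zero and $a_J\to\infty$. By dominated convergence, the right-hand side tends to $\zeta_{\Lambda_d}(\alpha)$. ∎

**Proof of Theorem 4.** The quantity $\liminf\mathcal R_N^+$ is finite by Lemma 3. In each case we compare an attainable number $\Theta$ from Lemma 4 with a positive lower bound for it. The lattice counts are taken from [CS], and $\sigma_k(j)$ is the sum of the $k$-th powers of the divisors of $j$.

*Part 1: $d=8$.* Take $\Gamma=\Lambda_8$ and $q(t)=1-t/2$. There are $240\,\sigma_3(j)$ vectors of squared length $2j$. In particular, $\zeta_{\Lambda_8}(\alpha)\ge240\cdot2^{-\alpha/2}$, and

$$
\frac{\Theta}{\zeta_{\Lambda_8}(\alpha)}\le\Big(\frac{10}{16}\Big)^{\alpha/8}\sum_{j\ge2}\sigma_3(j)(j-1)^2\Big(\frac2j\Big)^{\alpha/2}.
$$

The term $j=2$ equals $9$. Since $\sigma_3(j)\le1.21j^3$ and $\alpha\ge40$, the other terms sum to at most $1.21\cdot2^{20}\sum_{j\ge3}j^{-15}<0.1$. Theorem 3 gives the claim, and $\rho\le9.1\,(5/8)^5<0.87$.

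*Part 2: $d=24$.* Take $\Gamma=\Lambda_{24}$ and $q(t)=1-t/4$. Let $n_j$ be the number of vectors of squared length $2j$. Then

$$
n_1=0,\qquad n_2=196560,\qquad n_3=16773120,\qquad n_4=398034000 .
$$

In general $n_j=\frac{65520}{691}(\sigma_{11}(j)-\tau_{\mathrm R}(j))$, where $\tau_{\mathrm R}$ is Ramanujan's function. Deligne's bound gives $|\tau_{\mathrm R}(j)|\le2j^6$, so $n_j\le95j^{11}$ for $j\ge5$. As in Part 1,

$$
\frac{\Theta}{\zeta_{\Lambda_{24}}(\alpha)}\le\Big(26\,(2/3)^{12}\Big)^{\alpha/24}\sum_{j\ge3}\frac{n_j}{n_2}\,\frac{(j-2)^2}{4}\Big(\frac3j\Big)^{\alpha/2}.
$$

For $\alpha\ge60$, the terms $j=3$ and $j=4$ are at most $21.34$ and $0.37$. The other terms sum to at most $\frac{95}{4n_2}3^{30}\sum_{j\ge5}j^{-17}<0.04$. Finally, $26\,(2/3)^{12}<0.201$. Theorem 3 gives the claim, and $\rho<0.4$.

*Part 3: large $d$, upper bound.* Let $\Gamma$ consist of the integer vectors with even coordinate sum. Then $V=2$, and all squared lengths are even. Put

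$$
s=\lfloor2d/5\rfloor,\qquad q(t)=\prod_{j=1}^s\Big(1-\frac t{2j}\Big),\qquad R=\sqrt{2s+2}.
$$

For $\xi\in\Gamma$ with $0<|\xi|<R$, we have $q(|\xi|^2)=0$. For $|\xi|\ge R$,

$$
|q(|\xi|^2)|\le\frac{(|\xi|^2/2)^s}{s!}\le e^{s+1}\Big(\frac{|\xi|}R\Big)^{2s}.
$$

For $a\ge1$, the number of integer vectors with $|\xi|\le aR$ is at most the volume of the ball of radius $aR+\sqrt d/2$. This is at most $(Ca)^d$, with $C$ absolute. Summing over the shells $2^iR\le|\xi|<2^{i+1}R$, we obtain, for $d\ge3$ and $\alpha\ge3d$,

$$
\sum_{\xi\in\Gamma\setminus\{0\}}q(|\xi|^2)^2|\xi|^{-\alpha}\le e^{2s+2}R^{-\alpha}\sum_{i\ge0}(C2^{i+1})^d\,2^{-i(\alpha-4s)}\le C_1^dR^{-\alpha},
$$

with $C_1$ absolute. Hence $\Theta\le C_1^dR_1^{-\alpha}$, where $R_1=R\,\big(2\binom{d+s+1}{s}\big)^{-1/d}$. By Stirling's formula,

$$
\frac{R_1}{\sqrt d}\to\frac{\sqrt{0.8}\;0.4^{0.4}}{1.4^{1.4}}=0.3870\ldots \tag{9}
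$$

*Part 4: large $d$, lower bound.* We use the Euclidean version of Yudin's function (compare [CE]).

Let $U$ be the regular radial solution of $\Delta U=-4\pi^2U$ on $\mathbb R^d$ with $U(0)=1$. Its first positive critical radius is $r_*=j_{d/2}/(2\pi)$, where $j_{d/2}\sim d/2$ is the first positive zero of the Bessel function $J_{d/2}$. Let $\chi$ be the indicator of the ball of radius $r_*$, and let $v$ be the volume of that ball. Put $b=-U(r_*)>0$ and $u=(U+b)\chi\ge0$.

As in the proof of Theorem 2, $(1-|\xi|^2)\hat u=b\hat\chi$. Thus $g_0=\hat u\hat\chi$ satisfies

$$
g_0(\xi)\le0\ \text{ for }|\xi|\ge1,\qquad \hat g_0=u*\chi\ge0,\qquad \hat g_0(0)/g_0(0)=1/v .
$$

Convolve $u*\chi$ with $\eta*\eta$, where $\eta\ge0$ is a smooth radial bump of integral one and small support. This makes $g_0$ a Schwartz function and preserves both sign conditions. It changes the last ratio arbitrarily little.

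After dilating by $R_0=(3v)^{1/d}$ and normalizing, we obtain a radial Schwartz function $g$ with

$$
g(0)=1,\qquad \hat g\ge0,\qquad \hat g(0)\ge2,\qquad g(\xi)\le0\ \text{ for }|\xi|\ge R_0 .
$$

Since $\hat g\ge0$, we have $g\le g(0)=1$. Therefore $R_0^{-\alpha}g(\xi)\le|\xi|^{-\alpha}$, and Lemma 2 gives $\liminf\mathcal R_N^+\ge R_0^{-\alpha}$. By Stirling's formula,

$$
\frac{R_0}{\sqrt d}\to\sqrt{\frac e{8\pi}}=0.3288\ldots \tag{10}
$$

By (9) and (10), $R_1/R_0\ge1.175$ for all $d$ beyond some $d_0$. Then $\Theta\le C_1^d\,1.175^{-\alpha}\liminf\mathcal R_N^+$. It remains to choose $A\ge3$ with $(1.175/1.17)^A\ge C_1$. ∎

### 7.2. Proofs of the auxiliary results

**Proof of Lemma 1.** We have $\tilde a_{\ell,\mathbf m}-a_{\ell,\mathbf m}=\int T\,\overline Y_{\ell,\mathbf m}\,\mathrm d\nu$. The addition formula gives

$$
\mathcal E(\mu)=\frac1{\omega_d}\iint(\Upsilon G_\ell)(\langle x,y\rangle)\,\mathrm d\nu(x)\,\mathrm d\nu(y). \tag{11}
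$$

The product $G_\ell G_k$ is a positive definite kernel and equals $1$ at $1$. By orthogonality, it is a convex combination of the $G_j$ with $|j-k|\le\ell$. Hence $B_k=(\Upsilon G_\ell)[k]$ is a convex combination of the corresponding $C_j$. It follows that $B_k>0$ and $k^\alpha B_k\to\gamma$. Since $\alpha>d$, (1) applies to (11). ∎

**Proof of Lemma 2.** We may assume that $\phi=\hat g$ has compact support. Indeed, multiply $\hat g$ by dilates of a nonnegative smooth radial cutoff equal to $1$ near the origin. The inverse transforms converge to $g$ in the Schwartz topology, so they are bounded above by $(1+o(1))|\xi|^{-\alpha}$.

Define the smooth nonnegative kernel $K_h(\langle x,y\rangle)=h^{-d}\phi(|x-y|/h)$. We claim that

$$
\sup_{k\ge0}\,(1+hk)^\alpha\,\big|K_h[k]-g(hk/2\pi)\big|\to0\qquad\text{as }h\to0. \tag{12}
$$

By Laplace's formula, $G_k(\cos\theta)$ is the mean of $(\cos\theta+iu_1\sin\theta)^k$ over $u\in\mathbb S^{d-1}$. Substitute $\theta=hr$ in the integral defining $K_h[k]$. For bounded $hk$ and $r$, this power equals $e^{ihkru_1}+O(h)$. Hence $K_h[k]-g(hk/2\pi)\to0$ uniformly for bounded $hk$.

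Moreover, for every integer $M\ge0$,

$$
\lambda_k^M\,|K_h[k]|\le\|\Delta_{\mathbb S^d}^MK_h(\langle\cdot,e\rangle)\|_{L^1}\le C_Mh^{-2M}.
$$

Together with the rapid decay of $g$, this proves (12).

Put $b_k=\gamma^{-1}(2\pi/h)^\alpha B_k$. For $h\le1$, Lemma 1 gives $b_k\ge c(1+hk)^{-\alpha}$ with $c>0$. Given $\varepsilon>0$, we have $g(hk/2\pi)\le(1+\varepsilon)b_k$ for all $k\ge k_\varepsilon$. The same holds for $k<k_\varepsilon$ once $h$ is small, because $g$ is bounded and $b_k\to\infty$. So (12) implies $K_h[k]\le(1+o(1))b_k$, uniformly in $k$.

Now consider positive schemes $\mu$ with at most $N$ nodes, along a sequence $N\to\infty$ on which $\mathcal R_N(\mu)$ is bounded. Only such sequences matter for the lower bound. The term $k=0$ in Lemma 1 shows that $W=\sum_iw_i\to\omega_d$. By Lemma 1, (1), positivity and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
(1+o(1))\,\omega_d\,\mathcal R_N(\mu)&\ge\iint K_h\,\mathrm d\nu\,\mathrm d\nu\\
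&=\iint K_h\,\mathrm d\mu\,\mathrm d\mu-K_h[0](2W-\omega_d)\\
&\ge h^{-d}\phi(0)\frac{W^2}N-K_h[0](2W-\omega_d).
\end{aligned}
$$

Since $Nh^d=\omega_d$, the last line tends to $\omega_d(\hat g(0)-g(0))$. ∎

**Proof of Lemma 3.** *Part 1: construction.* Fix $\varepsilon\in(0,1/4)$. Choose finitely many smooth charts $y_j:U_j\to\mathbb R^d$ whose differentials have all singular values in $[1-\varepsilon,1+\varepsilon]$. Choose nonzero smooth functions $\psi_j\ge0$, compactly supported in $U_j$, such that

$$
\sum_j\psi_j=1,\qquad \sum_j\operatorname{vol}\big(y_j(\operatorname{supp}\psi_j)\big)\le(1+\varepsilon)^{d+1}\omega_d .
$$

They are obtained by slightly mollifying the indicators of the cells of a fine triangulation. Write $\mathrm dx=J_j\,\mathrm dy_j$.

Put $\eta=(1+\varepsilon)^2(nV)^{1/d}h$, and let $\Gamma^*$ be the dual lattice. For $u\in\mathbb R^d/\Gamma^*$, Poisson summation gives the identity of distributions

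$$
m_u:=\frac{\eta^d}V\sum_{z\in\Gamma^*}\sum_{p=1}^nc_p\,\delta_{\eta(z+z_p+u)}=\sum_{\xi\in\Gamma}F(\xi)\,e^{-2\pi i\langle u,\xi\rangle}\,e^{2\pi i\langle\xi,y\rangle/\eta}.
$$

Given shifts $u_j$, define a scheme by

$$
\int f\,\mathrm d\mu=\sum_j\int(f\psi_jJ_j)\circ y_j^{-1}\,\mathrm dm_{u_j}.
$$

Uniformly in the shifts, its number of nodes is at most

$$
nV\eta^{-d}\big((1+\varepsilon)^{d+1}\omega_d+o(1)\big)=\big((1+\varepsilon)^{1-d}+o(1)\big)N,
$$

which is less than $N$ for large $N$. Its total variation is bounded, and it is positive if all $c_p>0$. The terms $\xi=0$ add up to $\mathrm dx$, so

$$
\nu=\mu-\mathrm dx=\sum_j\sum_{\xi\ne0}F(\xi)\,e^{-2\pi i\langle u_j,\xi\rangle}f_{j,\xi},\qquad f_{j,\xi}=\psi_j\,e^{2\pi i\langle\xi,y_j\rangle/\eta}. \tag{13}
$$

*Part 2: localization in frequency.* Write $f_{j,\xi}=\psi_je^{itS}$, where $t=2\pi|\xi|/\eta$ and $S=\langle\xi/|\xi|,y_j\rangle$. Then $|\nabla S|\ge1-\varepsilon$. As $N\to\infty$, $t\to\infty$ uniformly in $\xi\ne0$. We claim that, for every $M$ and large $N$,

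$$
\|\mathcal P_kf_{j,\xi}\|\le C_Mt^{-M}\qquad\text{if }k\le(1-2\varepsilon)t, \tag{14}
$$

with $C_M$ independent of $k$, $\xi$ and $N$.

In this range, $|\nabla S|^2-\lambda_k/t^2\ge\varepsilon/2$ for large $t$. Let $\psi$ be smooth and supported in $\operatorname{supp}\psi_j$, and put $b=\psi/(|\nabla S|^2-\lambda_k/t^2)$. Expanding the identity $\mathcal P_k(\Delta_{\mathbb S^d}+\lambda_k)(be^{itS})=0$ gives

$$
\mathcal P_k(\psi e^{itS})=t^{-1}\mathcal P_k(\psi^*e^{itS}),\qquad
\psi^*=2i\langle\nabla S,\nabla b\rangle+ib\,\Delta_{\mathbb S^d}S+t^{-1}\Delta_{\mathbb S^d}b .
$$

The map $\psi\mapsto\psi^*$ does not enlarge supports, and it is uniformly bounded from $C^{m+2}$ to $C^m$ for every $m$. Iterating $M$ times proves (14).

Combining (14) with $k^\alpha B_k\to\gamma$ gives, uniformly in $\xi\ne0$,

$$
\sum_kB_k\|\mathcal P_kf_{j,\xi}\|^2\le(1+o(1))\,\gamma\,\big((1-2\varepsilon)t\big)^{-\alpha}\|\psi_j\|^2. \tag{15}
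$$

*Part 3: choice of the shifts.* Take the $u_j$ independent and uniformly distributed. The random variables $e^{-2\pi i\langle u_j,\xi\rangle}$, indexed by $j$ and $\xi\ne0$, are orthonormal. For each $k$, the series for $\mathcal P_k\nu$ obtained from (13) converges absolutely, by (14). Hence the mean of $\|\mathcal P_k\nu\|^2$ is $\sum_j\sum_{\xi\neq0}|F(\xi)|^2\|\mathcal P_kf_{j,\xi}\|^2$.

By Lemma 1, (15) and $\sum_j\|\psi_j\|^2\le\omega_d$, some choice of shifts satisfies

$$
\mathcal R_N(\mu)\le(1+o(1))\,\frac{(1+\varepsilon)^{2\alpha}}{(1-2\varepsilon)^\alpha}\,(nV)^{\alpha/d}\sum_{\xi\ne0}|F(\xi)|^2|\xi|^{-\alpha}.
$$

*Part 4: exactness.* Fix $L$. By (13) and (14), $\|\mathcal P_k\nu\|=O(h^M)$ for $k\le4L$ and every $M$. Let $\mathcal P$ be the projector onto $\Pi_{2L}$. On the real polynomials in $\Pi_{2L}$, the map $p\mapsto\mathcal P(p\mu)$ differs from the identity by $O(h^M)$. So there is a real $p\in\Pi_{2L}$ with $\mathcal P(p\mu)=-\mathcal P\nu$ and $\|p\|_\infty=O(h^M)$.

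The scheme $(1+p)\mu$ has degree $2L$. For large $N$, it has the same nodes and signs as $\mu$. By (11), $\mathcal E^{1/2}$ is a seminorm of $\nu$, bounded by a constant times the total variation. The correction therefore changes $\mathcal E^{1/2}$ by $O(h^M)$, which is negligible for $M>\alpha/2$. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Lemma 4.** Let $v_0,\dots,v_d\in\mathbb R^d$ satisfy (2). For $\delta>0$ put

$$
\varphi_\delta(\xi)=-\frac1{2\pi^2\delta^2}\sum_{j=0}^d\big(e^{-2\pi i\delta\langle v_j,\xi\rangle}-1\big),\qquad F_\delta=q(\varphi_\delta).
$$

By (2) and the inequality $|e^{-i\theta}-1+i\theta|\le\theta^2/2$, we have $|\varphi_\delta(\xi)|\le|\xi|^2$. By Taylor's formula, $\varphi_\delta(\xi)\to|\xi|^2$ as $\delta\to0$.

The function $F_\delta$ satisfies $F_\delta(0)=1$. It is a real combination of the exponentials $e^{-2\pi i\langle\delta y_\beta,\xi\rangle}$ with $|\beta|\le s$, so Lemma 3 applies with $n=\binom{d+s+1}{s}$.

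Finally, $|F_\delta(\xi)|\le C(1+|\xi|)^{2s}$ uniformly in $\delta$, and $\alpha>d+4s$. By dominated convergence, the attainable numbers given by Lemma 3 tend to the stated one as $\delta\to0$. ∎
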